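# When is clustering advantageous? The minimax risk for general linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $X_m=Af_m+\delta\xi_m$, $m=1,\dots,M$, in Gaussian white noise. The functions $f_m$ take only $K$ distinct values, and neither these templates nor the class labels are known. Rajapakshage and Pensky found the minimax rate for Sobolev ellipsoids, quadratic loss and nearly diagonal operators. We determine the minimax risk, up to absolute constants, for every bounded operator, every compact symmetric convex class and every norm, provided that $M\ge K\ln^2K$. It is the sum of the risk with known labels and the risk with known templates, and each of the two is the minimax risk of a problem with a single function. For smaller $M$ the formula holds within a factor of order $\ln\ln K$, and we show that some loss is then unavoidable. The result extends to functions that are only similar within classes, and $K$ need not be known.

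It follows that clustering into a fixed number of classes lowers the statistical error exactly to the order of the deterministic optimal recovery error. There are moderately ill-posed problems in which clustering gains nothing, and severely ill-posed problems in which its gain is unbounded.

## 1 Introduction

This paper concerns the joint solution of many ill-posed equations with the same operator $A$. The data are
$$X_m=Af_m+\delta\xi_m,\qquad m=1,\dots,M,\tag{1.1}$$
where the $\xi_m$ are independent Gaussian white noises. The unknown functions form $K$ classes, so that $f_m=h_{z(m)}$ for some templates $h_1,\dots,h_K$ and labels $z(m)$. Averaging within a class reduces the noise. However, the classes have to be found from the same data, and functions that are far apart may have almost equal images.

Rajapakshage and Pensky [16] asked whether clustering is worthwhile in this situation. They considered quadratic loss, a Sobolev ellipsoid of smoothness $s$ and an operator with a wavelet-vaguelette decomposition. For singular values of order $j^{-\gamma}$ and $\ln M\asymp\ln(1/\delta)$, they obtained the root mean squared minimax rate
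$$(\delta^2K/M)^{\frac{s}{2s+2\gamma+1}}+(\delta^2\ln K)^{\frac{s}{2s+2\gamma}}.\tag{1.2}$$
For exponentially small singular values they found that clustering does not change the rate.

For direct observations and Euclidean loss, the effect of clustering is described in [2], [8] and [14], and related pooling problems are studied in [3]. In those papers, as in [16], the risk is found by counting parameters and partitions. Such a count does not cover spatially inhomogeneous functions, other losses, or operators that are not adapted to a basis. Selection among given estimators in general norms is treated by Goldenshluger [9] and by Juditsky and Nemirovski [13]. Selection by pairwise tests leads naturally to a remainder given by a modulus of continuity, which we shall see is too large in general. To our knowledge, the minimax risk in (1.1) has not been determined for general operators, classes and losses.

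We let the templates range over an arbitrary compact symmetric convex set $\mathcal F$ and measure errors in an arbitrary norm. Let $r(\delta)$ be the root mean squared minimax risk for one function $f\in\mathcal F$. Let $r(\delta,\tau)$ be the same risk under the additional constraint that the norm of $Af$ is at most $\tau$. Our main result is that, for $K\ge2$ and $M\ge K\max(1,\ln^2K)$, the minimax risk $R$ in (1.1) satisfies
$$R\ \asymp\ r\big(\delta\sqrt{K/M}\big)+r\big(\delta,\delta\sqrt{\ln K}\big)\tag{1.3}$$
with absolute constants. The first term is the order of the risk when the labels are known, and the second is its order when the templates are known. Thus the two kinds of ignorance add up and do not reinforce each other. This is not automatic: we construct problems with small classes in which $R$ exceeds the right-hand side by an arbitrarily large factor.

The proof of the upper bound does not select a partition. We show that, under any prior, the error of a preliminary posterior mean has two parts. One part has an image of size $\delta\sqrt{\ln K}$. The other is small in the loss, but its image can be very large. We then prove that a Bayes rule for the first part is insensitive to the second. Two of our tools are borrowed: the relation between mutual information and mean squared error of Guo, Shamai and Verdú [10], and the approximation of a mixture by random sampling, due to Wyner [17] and to Han and Verdú [11].

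The remainder of the paper is arranged as follows. Section 2 gives the assumptions and describes the estimator. Section 3 contains the oracle inequality, the upper and lower bounds, and the comparison with estimation without clustering. Section 4 works out examples, and Section 5 discusses the conclusions. The proofs are in Section 6.

## 2 Assumptions and estimation

### 2.1 Notations

We write $[M]=\{1,\dots,M\}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. The Shannon entropy of a discrete variable $W$ is $\mathrm{Ent}(W)$.

Let $\mathcal B$ be a real Banach space with norm $\|\cdot\|$, and let $\mathcal H$ be a real separable Hilbert space with norm $|\cdot|$. Bold letters denote $M$-tuples, and
$$\|\mathbf f\|_M^2=M^{-1}\sum_m\|f_m\|^2,\qquad |A\mathbf f|_M^2=M^{-1}\sum_m|Af_m|^2 .$$
For a random tuple we put $\|\mathbf f\|_{L_2}=(\mathbb E\|\mathbf f\|_M^2)^{1/2}$ and define $|A\mathbf f|_{L_2}$ likewise. The same notation is used when $M=1$. For $z:[M]\to[K]$, the tuple $\Pi_z\mathbf f$ is obtained by replacing each $f_m$ with the average over its class. Classes may be empty.

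### 2.2 Assumptions

The operator $A:\mathcal B\to\mathcal H$ is linear and bounded. The set $\mathcal F\subset\mathcal B$ is compact, convex and symmetric about zero. Model (1.1) means that $\langle Af_m,g\rangle+\delta\xi_m(g)$ is observed for all $g\in\mathcal H$, where the $\xi_m$ are independent isonormal processes. Throughout, $2\le K\le M$.

We allow the images within a class to differ. For $\varrho\ge0$, let $\mathcal F(M,K,\varrho)$ consist of all $\mathbf f\in\mathcal F^M$ such that $|A(\mathbf f-\Pi_z\mathbf f)|_M\le\varrho$ for some $z:[M]\to[K]$. For $\varrho=0$ we require $\mathbf f=\Pi_z\mathbf f$, which is the model of [16]. The minimax risk is
$$R(M,K,\varrho,\delta)=\inf_{\hat{\mathbf f}}\ \sup_{\mathbf f\in\mathcal F(M,K,\varrho)}\|\hat{\mathbf f}-\mathbf f\|_{L_2},$$
where estimators may be randomized. The risks in [16] are the squares of ours. For $f_m=h_{z(m)}$ with $h\in\mathcal F^K$, the risks with known labels and with known templates are
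$$R_{\rm lab}=\sup_z\inf_{\hat{\mathbf f}}\sup_h\|\hat{\mathbf f}-\mathbf f\|_{L_2},\qquad R_{\rm tem}=\sup_h\inf_{\hat{\mathbf f}}\sup_z\|\hat{\mathbf f}-\mathbf f\|_{L_2}.$$

### 2.3 Problems with one function

Put $\mathcal F_\tau=\{f\in\mathcal F:|Af|\le\tau\}$ and
$$r(\delta,\tau)=\inf_T\sup_{f\in\mathcal F_\tau}\|T(Af+\delta\xi)-f\|_{L_2},\qquad r(\delta)=r(\delta,\infty),\qquad \omega(\tau)=\max_{f\in\mathcal F_\tau}\|f\| .$$
The modulus of continuity $\omega(\tau)$ is, within a factor of two, the optimal recovery error under a deterministic perturbation of norm $\tau$ (see [4]).

These functions are nondecreasing in each argument. Since $f/t\in\mathcal F$ for $f\in\mathcal F$ and $t\ge1$,
$$r(t\delta,t\tau)\le t\,r(\delta,\tau),\qquad \omega(t\tau)\le t\,\omega(\tau),\qquad t\ge1.\tag{2.1}$$
For the same reason,
$$\|f\|\le(a+|Af|/\tau)\,\omega(\tau)\qquad\text{for } f\in a\mathcal F.\tag{2.2}$$
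The two-point bound for $\pm f$ and the estimator $T=0$ give
$$c\,\omega(\min(\delta,\tau))\le r(\delta,\tau)\le\omega(\tau).\tag{2.3}$$

### 2.4 Clustering and estimation

Our estimator is obtained from Bayes rules. Every prior below is carried by a bounded subset of a finite-dimensional space. For a random pair $(\mathbf f,W)$ independent of the noise, let
$$b_\delta(\mathbf f\mid W)=\inf_T\|T(A\mathbf f+\delta\boldsymbol\xi,W)-\mathbf f\|_{L_2}$$
be the Bayes risk with side information $W$. We write $b_\delta(\mathbf f)$ if there is no side information. The Bayes risk is nondecreasing in $\delta$. By Jensen's inequality, the error of the posterior mean is at most twice the Bayes risk.

Given a prior on $(\mathbf f,z)$, we split the data into two independent copies by adding and subtracting artificial noise. From the first copy we compute the posterior mean $c_m$ of $f_m$, which averages over all partitions. From the second copy we estimate each difference $f_m-c_m$ separately, by a Bayes rule for a localized class $\mathcal F_\tau$.

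To pass to a uniform bound we use the minimax theorem of decision theory [15, Chapter 2]. It applies because the experiment is dominated, $\mathcal F^M$ is compact and the loss is continuous.

**Minimax theorem.** *Let $\theta\mapsto\mathbf f_\theta\in\mathcal F^M$ be any parametrization, and let $B(\theta)\ge0$. Suppose that, for every finitely supported prior, some $\mathcal F^M$-valued estimator satisfies $\mathbb E\|\hat{\mathbf f}-\mathbf f_\theta\|_M^2\le\mathbb EB^2(\theta)$. Then one estimator satisfies $\mathbb E_\theta\|\hat{\mathbf f}-\mathbf f_\theta\|_M^2\le B^2(\theta)$ for all $\theta$.*

Posterior means lie in $\mathcal F^M$. In particular, taking the supremum over finitely supported priors on $\mathcal F_\tau$,
$$r(\delta,\tau)\le2\sup b_\delta(f).\tag{2.4}$$

## 3 Estimation error

### 3.1 The oracle inequality

The first statement assumes no class structure.

**Theorem 1.** *There is an estimator $\hat{\mathbf f}$, depending only on $A$, $\mathcal F$, the norm, $M$ and $\delta$, with the following properties. For all $\mathbf f\in\mathcal F^M$, all $2\le K\le M$ and all $z:[M]\to[K]$,*
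$$\|\hat{\mathbf f}-\mathbf f\|_{L_2}\le C\Big[\|\mathbf f-\Pi_z\mathbf f\|_M+r\big(\delta\sqrt{K/M}\big)+\omega\big(\delta\sqrt{\ln K}\big)\Big].\tag{3.1}$$
*Moreover, if $\tau^2=|A(\mathbf f-\Pi_z\mathbf f)|_M^2+\delta^2\ln K$ satisfies $K(\tau/\delta)^4\le M$, then*
$$\|\hat{\mathbf f}-\mathbf f\|_{L_2}\le C\Big[r\big(\delta\sqrt{K/M}\big)+r(\delta,\tau)\Big].\tag{3.2}$$

Inequality (3.1) is in the spirit of the selection bounds of [9] and [13], applied to $K^M$ partitions. The main assertion is (3.2). It replaces the modulus by the localized risk and has no separate bias term.

### 3.2 The upper bounds for the risk

In the next two theorems, $\tau^2=\varrho^2+\delta^2\ln K$.

**Theorem 2.** *Let $\Lambda=1$ if $M\ge K(\tau/\delta)^4$, and $\Lambda=\ln(e+\tau/\delta)$ otherwise. Then*
$$R(M,K,\varrho,\delta)\le C\Big[r\big(\delta\sqrt{K/M}\big)+\Lambda\,r(\delta,\tau)\Big].$$

For $\varrho=0$ the condition reads $M\ge K\ln^2K$, and otherwise $\Lambda\le C\ln\ln(8K)$. The classes need not be balanced or separated.

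### 3.3 The minimax lower bounds

**Theorem 3.** *For all $2\le K\le M$ and $\varrho\ge0$,*
$$R(M,K,\varrho,\delta)\ge c\Big[r\big(\delta\sqrt{K/M}\big)+r(\delta,\tau)\Big].$$
*Furthermore, $R_{\rm lab}\asymp r(\delta\sqrt{K/M})$ and $R_{\rm tem}\asymp r(\delta,\delta\sqrt{\ln K})$.*

Theorems 2 and 3 prove (1.3), which can also be written as
$$R(M,K,0,\delta)\asymp R_{\rm lab}+R_{\rm tem}\qquad\text{for } M\ge K\ln^2K.\tag{3.3}$$
The restriction on $M$ cannot be dropped, nor replaced by $M\ge CK$.

**Theorem 4.** *For every integer $D\ge2$ there are a finite-dimensional problem and an integer $K$ such that, with $M=D^2K$ and $\delta=1$,*
$$R_{\rm lab}+R_{\rm tem}\le C,\qquad R(M,K,0,1)\ge D/6 .$$

### 3.4 The advantage of clustering

Solving the equations one at a time gives the risk $r(\delta)$. We call clustering *advantageous* if $R(M,K,0,\delta)=o(r(\delta))$ as $\delta\to0$, where $M$ and $K$ may depend on $\delta$.

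**Corollary 1.** *(i) If $M\ge K\ln^2K$, clustering is advantageous if and only if both terms in (1.3) are $o(r(\delta))$.*

*(ii) Let $K\ge2$ be fixed. Then, with constants depending only on $K$,*
$$R(M,K,0,\delta)\asymp r\big(\delta/\sqrt M\big)+\omega(\delta),\qquad \inf_{M\ge K}R(M,K,0,\delta)\asymp\omega(\delta).$$
*Hence clustering is advantageous for some $M=M(\delta)$ if and only if $\omega(\delta)=o(r(\delta))$.*

With enough objects, clustering therefore makes white noise of level $\delta$ as harmless as a deterministic error of norm $\delta$, and it can do no more. Equivalently, it helps exactly when the two-point lower bound is not sharp for a single function.

## 4 Examples

In this section $\mathcal B=\mathcal H=\ell_2$, $\varrho=0$ and $\delta$ is small. Constants may depend on the parameters of the example.

**Ellipsoids.** Let $(A\theta)_j=\theta_j/\nu_j$ and $\mathcal F=\{\theta:\sum a_j^2\theta_j^2\le1\}$, where $\inf\nu_j>0$ and $0<a_j\to\infty$. The hardest-rectangle argument of Donoho, Liu and MacGibbon [6] gives
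$$r^2(\delta,\tau)\asymp\max_{\theta\in\mathcal F_\tau}\sum_j\min(\theta_j^2,\delta^2\nu_j^2).\tag{4.1}$$
Indeed, independent random signs give the lower bound. For the upper bound, the risk of a diagonal linear estimator is convex in its weights and affine in $(\theta_j^2)$, so the minimum and the maximum can be interchanged. Thus (1.3) is explicit for arbitrary singular values, however irregular.

For $\nu_j=j^\gamma$ and $a_j=j^s$, spreading $\theta$ evenly over a dyadic block shows that $r(\delta,\tau)\asymp\min(\tau^{s/(s+\gamma)},r(\delta))$. This recovers (1.2).

In general, $r(\delta,\tau)$ is much smaller than both $\omega(\tau)$ and $r(\delta)$. Take a large ball of dimension $\lceil\ln^2K\rceil$, with $\nu_1^2=\ln K$ and all other $\nu_j=1$. For $\tau=\delta\sqrt{\ln K}$ and large $K$, the first quantity has order $\delta\sqrt{\ln K}$ and the other two have order $\delta\ln K$.

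**A severely ill-posed problem with a gain.** Let $\nu_j=\exp(\alpha j^\beta)$ and $a_j=\exp(aj^\beta)$, where $a,\alpha>0$ and $0<\beta<1$. Hölder's inequality gives $\omega(\delta)\le\delta^{a/(a+\alpha)}$. On a block $L\le j\le L+L^{1-\beta}$ both sequences are constant up to bounded factors. Choosing $L$ so that $\delta^2\nu_L^2a_L^2L^{1-\beta}\asymp1$, we obtain from (4.1)
$$r(\delta)\ge c\,\big[\delta^2\ln^{1/\beta-1}(1/\delta)\big]^{\frac a{2a+2\alpha}}.$$
By Corollary 1, clustering into a fixed number of classes is advantageous for large $M$.

**Spatially inhomogeneous functions.** Let $(A\theta)_{jk}=2^{-j\gamma}\theta_{jk}$ for $j\ge0$ and $k\in[2^j]$, with $\gamma>0$. Consider the Besov body
$$\mathcal F=\Big\{\theta:\ \sup_j2^{js'}\|\theta_{j\cdot}\|_p\le1\Big\},\qquad s'=s+\tfrac12-\tfrac1p,\quad 1\le p\le2,\quad s\ge\tfrac1p .$$
Put $s_0=(2\gamma+1)(1/p-1/2)$. It is known ([5], [12]) that $r(\sigma)\asymp\sigma^{2s/(2s+2\gamma+1)}$ if $s>s_0$, and that $r(\sigma)\asymp(\sigma^2\ln(1/\sigma))^{s'/(2s'+2\gamma)}$ if $s<s_0$.

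Assume that $\ln K\le C_0\ln(1/\delta)$, and let $\tau=\delta\sqrt{\ln K}$. Splitting the levels at $j$ gives $\omega(\tau)\le2^{j\gamma}\tau+C2^{-js'}$. Choose $j$ with $2^{-j(s'+\gamma)}\asymp\tau$, so that $j\asymp\ln(1/\delta)$. Fano's lemma, applied to the $2^j$ vectors $\epsilon\tau2^{j\gamma}e_{jk}$ with a small constant $\epsilon$, gives a matching lower bound for $r(\delta,\tau)$. By (3.1) and Theorem 3, for all $M\ge K$,
$$R(M,K,0,\delta)\asymp r\big(\delta\sqrt{K/M}\big)+(\delta^2\ln K)^{\frac{s'}{2s'+2\gamma}}.$$
If $s>s_0$, clustering can improve the power of $\delta$. If $s<s_0$, it gains at most a logarithm, and when $\ln K\asymp\ln(1/\delta)$ it gains nothing, however large $M$ is. This case includes $s=p=1$, the smoothness of functions of bounded variation, for every $\gamma>1/2$.

## 5 Conclusions

For $M\ge K\ln^2K$, the joint recovery of clustered functions reduces to two problems with a single function, whatever the operator, the symmetric convex class and the norm. The distinction between moderately and severely ill-posed problems found in [16] reflects the Sobolev class used there. For a fixed number of classes, the attainable gain is in general the ratio $r(\delta)/\omega(\delta)$.

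Our results describe statistical limits. The estimator uses $\mathcal F$ and comes from a minimax theorem, so it is not a practical algorithm. Even for direct observations there is evidence that efficient clustering cannot always reach the statistical limit [7]. We have not found the smallest ratio $M/K$ for which (3.3) holds, and we have not treated asymmetric classes.

## 6 Proofs

Replacing $A$ by $A/\delta$, we assume that $\delta=1$ in the proofs of the theorems.

### 6.1 Proof of the oracle inequality

We need three lemmas, which are proved in Section 6.5. The first bounds the value of side information.

**Lemma 1.** *Let $\mathbf f\in(a\mathcal F)^M$ be random, let $W$ be discrete, and let $\sigma>0$. There is $\sigma'\in[\sigma,2\sigma]$ such that $\mathbf X'=A\mathbf f+\sigma'\boldsymbol\xi$ satisfies*
$$\big|A\big(\mathbb E[\mathbf f\mid\mathbf X',W]-\mathbb E[\mathbf f\mid\mathbf X']\big)\big|_{L_2}\le2\sigma\sqrt{\mathrm{Ent}(W)/M}.\tag{6.1}$$
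*Consequently, for every $\tau>0$,*
$$b_\sigma(\mathbf f)\le2b_{2\sigma}(\mathbf f\mid W)+2\Big(a+\frac\sigma\tau\sqrt{\mathrm{Ent}(W)/M}\Big)\omega(\tau).\tag{6.2}$$

The second lemma is the main step. It imposes no bound on $|Au|$, and it allows $u$ and $w$ to be dependent.

**Lemma 2.** *Let $\tau\ge1$. Let $w\in4\mathcal F$, $u\in2\mathcal F$ and the integer $n\ge1$ be random, with*
$$|Aw|_{L_2}\le4\tau,\qquad \mathbb E[\tau^4/n]\le16,\qquad \mathbb E\big[e^{\langle Au,g\rangle}\mid n\big]\le e^{8|g|^2/n}\quad\text{for all }g\in\mathcal H .$$
*Then $b_1(w+u)\le C[\|u\|_{L_2}+r(1,\tau)]$. In particular, the first condition alone implies $b_1(w)\le Cr(1,\tau)$.*

**Lemma 3.** *Let $\tau\ge1$. Let $w\in4\mathcal F$ be random, with $|Aw|_{L_2}\le4\tau$ and $\mathbb Ee^{\langle Aw,g\rangle}\le e^{32|g|^2}$ for all $g$. Then $\|w\|_{L_2}\le C\ln(e+\tau)\,r(1,\tau)$.*

We also record the effect of averaging. Suppose that the noise level is $t$ and that the nonempty classes of $z$ have sizes $N_k$. The class averages of $\mathbf f$ lie in $\mathcal F$ and are observed at noise levels $t/\sqrt{N_k}$. Given $z$, the tuple $\Pi_z\mathbf f$ can therefore be estimated with squared risk arbitrarily close to
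$$\sum_k\frac{N_k}M\,r^2\Big(\frac t{\sqrt{N_k}}\Big)\le\sum_k\frac{N_k}M\Big(1+\frac{t^2M}{KN_k}\Big)r^2\big(\sqrt{K/M}\big)\le(1+t^2)\,r^2\big(\sqrt{K/M}\big),\tag{6.3}$$
where we used (2.1).

**Lemma 4.** *Let $\tau\ge1$ and $\ln K\le\tau^2$. Consider a finitely supported prior on pairs $\mathbf f\in\mathcal F^M$, $z:[M]\to[K]$ with $|A(\mathbf f-\Pi_z\mathbf f)|_M\le\tau$. Then*
$$b_2(\mathbf f)\le C\big[r(\sqrt{K/M})+\ln(e+\tau)\,r(1,\tau)\big].$$
*If $K\tau^4\le16M$, the logarithm can be omitted. If $\mathbf f$ is a function of $z$, then $b_2(\mathbf f)\le Cr(1,\tau)$ for every $M$.*

**Proof.** An observation at noise level 2 yields two independent observations at level 3. Replacing $\mathbf f$ by $\mathbf f/3$, we may assume that two independent observations at level 1 are available.

Apply Lemma 1 with $W=z$ and $\sigma=1$, noting that $\mathrm{Ent}(z)\le M\ln K$. By adding noise to the first observation we obtain $\mathbf X'$, at a level $\sigma'\in[1,2]$, for which the left side of (6.1) is at most $2\tau$. Put
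$$\bar{\mathbf f}=\Pi_z\mathbf f,\qquad \mathbf c=\mathbb E[\mathbf f\mid\mathbf X'],\qquad \mathbf v=\mathbb E[\bar{\mathbf f}\mid\mathbf X',z],$$
$$\mathbf u=\bar{\mathbf f}-\mathbf v,\qquad \mathbf w=(\mathbf f-\bar{\mathbf f})+(\mathbf v-\mathbf c).$$
Then $\mathbf f-\mathbf c=\mathbf w+\mathbf u$, with $w_m\in4\mathcal F$ and $u_m\in2\mathcal F$. By Jensen's inequality, $|A(\mathbf v-\mathbb E[\mathbf f\mid\mathbf X',z])|_{L_2}\le\tau$. Together with (6.3), this gives
$$|A\mathbf w|_{L_2}\le4\tau,\qquad \|\mathbf u\|_{L_2}\le2\sqrt5\,r\big(\sqrt{K/M}\big).\tag{6.4}$$

Let $n_m$ be the size of the class of $m$. The average of $\mathbf X'$ over this class is $A\bar f_m+\sigma'n_m^{-1/2}\zeta_m$, where $\zeta_m$ is a white noise given $z$. This average is a function of $(\mathbf X',z)$, so
$$\langle Au_m,g\rangle=\sigma'n_m^{-1/2}\big(\mathbb E[\zeta_m(g)\mid\mathbf X',z]-\zeta_m(g)\big).$$
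The Cauchy–Schwarz and Jensen inequalities yield
$$\mathbb E\big[e^{\langle Au_m,g\rangle}\mid z\big]\le e^{8|g|^2/n_m}.\tag{6.5}$$

Now draw $m$ uniformly from $[M]$, independently of everything else. Then $\mathbb E[1/n_m]\le K/M$. If $K\tau^4\le16M$, the triple $(w_m,u_m,n_m)$ satisfies the conditions of Lemma 2. Subtracting $Ac_m$ from the second observation of object $m$ leaves $A(w_m+u_m)$ plus an independent white noise. Apply the rule of Lemma 2 to this difference and add $c_m$. By (6.4), the error is at most $C[r(\sqrt{K/M})+r(1,\tau)]$.

If $\mathbf f$ is a function of $z$, then $\mathbf u=0$, and the last assertion of Lemma 2 applies for every $M$.

In the general case we use $\mathbf c$ as the estimator. The argument for (6.5) also gives $\mathbb Ee^{\langle A(f_m-c_m),g\rangle}\le e^{8|g|^2}$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{\langle Aw_m,g\rangle}\le e^{32|g|^2}$. Lemma 3 and (6.4) finish the proof. ∎

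**Proof of Theorem 1.** Let the parameter $\theta$ consist of $\mathbf f$, $K$, $z$ and a choice of one of the inequalities (3.1) and (3.2). The second choice is allowed only if $K\tau^4\le M$. Let $B(\theta)$ be the bracket in the chosen inequality. By (2.1) and (2.3), $\omega(1)\le CB(\theta)$.

Fix a finitely supported prior on $\theta$. Let $W$ record the choice of inequality, the value of $K$ and, in the case of (3.2), the least $j\ge0$ with $2^j\ge\tau$. Then $W$ takes at most $2M(M+1)$ values, and (6.2) gives
$$b_1(\mathbf f)\le2b_2(\mathbf f\mid W)+C\omega(1).$$

Condition on a value of $W$. In the case of (3.2), we have $K16^j\le16M$ and $2^j\le2\tau$, so Lemma 4 applies with $2^j$ in place of $\tau$. In the case of (3.1), apply (6.2) with $\sigma=2$, side information $z$ and $\tau=\sqrt{\ln K}$, and then use (6.3) with $t=4$. In both cases the squared conditional Bayes risk is at most $C\,\mathbb E[B^2(\theta)\mid W]$.

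Hence the posterior mean has squared error at most $C\,\mathbb EB^2(\theta)$, and the minimax theorem gives the required estimator. ∎

### 6.2 Proof of the upper bounds

**Proof of Theorem 2.** To each $\mathbf f\in\mathcal F(M,K,\varrho)$ attach a map $z$ from the definition of this set. Apply Lemma 4 with $\max(1,\tau)$, and then the minimax theorem. Since $\tau^2\ge\ln2$, inequality (2.1) allows us to return from $\max(1,\tau)$ to $\tau$. ∎

### 6.3 Proofs of the lower bounds

We use the following sampling inequality. Let $V_1,\dots,V_n$ be i.i.d., let $P_v$ be probability laws, and put $\bar P=\mathbb EP_{V_1}$. A variance computation gives
$$\mathbb E\,\chi^2\Big(\frac1n\sum_iP_{V_i},\bar P\Big)\le\frac1n\,\mathbb E\int\Big(\frac{dP_{V_1}}{d\bar P}\Big)^2d\bar P.\tag{6.6}$$
If $P_v$ is the law of $v+\xi$ and $|V_1|\le\rho$, Jensen's inequality bounds the right side by
$$n^{-1}\,\mathbb Ee^{|V_1-V_2|^2}\le n^{-1}e^{4\rho^2}.\tag{6.7}$$
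Recall also that the squared total variation distance is at most $\chi^2$.

**Proof of Theorem 3.**

*The error due to estimation.* Fix $z$ with all class sizes at most $2M/K$, and draw the templates independently from a prior on $\mathcal F$. The class averages are sufficient, and their noise levels are at least $\sqrt{K/(2M)}$. Thus (2.4) and (2.1) give $R_{\rm lab}\ge c\,r(\sqrt{K/M})$. The reverse inequality follows from (6.3).

*The error due to clustering.* The last assertion of Lemma 4 and the minimax theorem give $R_{\rm tem}\le Cr(1,\sqrt{\ln K})$. The two templates $\pm f$, $f\in\mathcal F_1$, with independent uniform labels, give
$$R_{\rm tem}\ge c\,\omega(1).\tag{6.8}$$

Let $\rho=\frac13\sqrt{\ln K}$, and let $\pi$ be a finitely supported prior on $\mathcal F_\rho$ with Bayes risk $b$ at noise level 1. Draw $h_1,\dots,h_K$ independently from $\pi$, and draw the labels independently and uniformly. Given the templates, only $x=X_m$ carries information about $f_m$. Put $T=\mathbb E[f_m\mid x,h]\in\mathcal F_\rho$, so that $\mathbb E\|T-f_m\|^2\le4R_{\rm tem}^2$.

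Let $\bar P$ be the marginal law of $x$. Let $Q$ be the law under which $x\sim\bar P$ is independent of $h$. Define
$$a_k=\frac{dP_{Ah_k}}{d\bar P}(x),\qquad S=\frac1K\sum_ka_k,\qquad U=\frac1K\sum_ka_k\|T-h_k\|^2 .$$
Then $\mathbb E_QU=\mathbb E\|T-f_m\|^2$ and $U\le4\omega^2(\rho)S$. The triangle inequality and the bound $S(S-2)_+\le(S-1)^2$ give
$$\frac1{K^2}\sum_{k,l}a_ka_l\|h_k-h_l\|^2\le4SU\le8U+16\,\omega^2(\rho)(S-1)^2 .$$
For $k\ne l$, the quantity $\mathbb E_Q\,a_ka_l\|h_k-h_l\|^2$ is the mean squared distance between two independent draws from the posterior of $\pi$. It is therefore at least $b^2$. By (6.6) and (6.7), $\mathbb E_Q(S-1)^2\le K^{-5/9}$. Using (2.1) and (6.8), we conclude that
$$b^2/2\le32R_{\rm tem}^2+16(1+\ln K)K^{-5/9}\omega^2(1)\le CR_{\rm tem}^2 .$$
Now (2.4) and (2.1) yield $R_{\rm tem}\ge c\,r(1,\sqrt{\ln K})$.

*The error due to variation within classes.* For $\varrho>0$, the set $\mathcal F(M,K,\varrho)$ contains $\mathcal F_\varrho^M$. Product priors and (2.4) give $R(M,K,\varrho,1)\ge r(1,\varrho)/2$.

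Finally, $R(M,K,\varrho,1)\ge\max(R_{\rm lab},R_{\rm tem})$ and $\tau\le\sqrt2\max(\varrho,\sqrt{\ln K})$. By (2.1), the three bounds prove the theorem. ∎

**Proof of Theorem 4.** In the construction, the ancestors of a node in a tree can be read off from the location of its signal. Nuisance vectors hide this location. They are too large to occur in the localized problem, and too diffuse to reveal the classes.

*Construction.* Put $N=D^2$ and $\eta=D^{-2}$. Start from $\theta_D=1$. For $l=D,\dots,1$ choose, in this order, a large integer $\Gamma_l$, a small rational $t_l>0$ and a small rational $\theta_{l-1}\in(0,\theta_l/3]$. Each choice depends only on $D$ and on the earlier choices. Put $\lambda_l=\theta_l\lambda$ and $p_l=\lambda_l/t_l$, and let $\lambda\to\infty$ along values for which all $p_l$ are integers. Set $K=\lceil e^{30\lambda}\rceil$ and $M=NK$.

Take a rooted tree with levels $0,\dots,D$ in which each node of level $l-1$ has $\lceil e^{10\lambda_l}\rceil$ children. Level $l$ then has at most $e^{20\lambda_l}$ nodes. For each node $q$ of level $l-1$, draw independently:

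- a uniform subset $S_q\subset[\Gamma_lp_l]$ of size $p_l$;
- for each child $s$ of $q$, a vector $\phi_s$ with independent symmetric entries $\pm\sqrt{t_l}$ on $S_q$ and zeros elsewhere;
- vectors $\psi_{q,j}$, $j\le\lceil e^{20N\Gamma_l\lambda_l}\rceil$, with independent symmetric entries $\pm\sqrt{t_l}$ outside $S_q$ and zeros on $S_q$.

Note that $|\phi_s|^2=\lambda_l$. With probability $1-o(1)$, at every level and for all $q\ne q'$, $s\ne s'$, $q''$ and $j$,
$$|S_q\cap S_{q'}|\le2p_l/\Gamma_l,\qquad |\langle\phi_s,\phi_{s'}\rangle|\le\eta\lambda_l/4,\qquad |\langle\phi_s,\psi_{q'',j}\rangle|\le\eta\lambda_l/4.\tag{6.9}$$
Indeed, by the Chernoff and Hoeffding bounds, the individual failure probabilities are at most $e^{-\lambda_l/(3\Gamma_lt_l)}$ or $2e^{-\eta^2\lambda_l/(32t_l)}$. There are at most $e^{CN\Gamma_l\lambda_l}$ conditions, and $t_l$ is small.

An *atom* is a path $s_0,\dots,s_D$ from the root together with indices $j_1,\dots,j_D$. Let $\mathcal B$ be the space of signed measures on atoms, and let $\mathcal F$ be its $\ell_1$ unit ball. At level $l=1,\dots,D$, the image of an atom under $A$ consists of the two blocks
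$$\sqrt{\lambda_l}\,e_{s_l}\qquad\text{and}\qquad\phi_{s_l}+\psi_{s_{l-1},j_l},$$
where the $e_s$ are orthonormal. Let $a_s$ and $\mu_s$ be the signed and the absolute mass of the atoms passing through $s$. The norm is
$$\|f\|=\|f\|_1+\sum_{l=1}^D\ \max_{s\text{ in level }l}|a_s| .$$
For the upper bounds it suffices to estimate the $a_s$. Passing to a best-fitting element of $\mathcal F$ at most doubles the error and adds 2, and the resulting error never exceeds $2D+2$.

*Known labels.* At noise level $1/\sqrt N$, the first blocks estimate the $a_s$ with maximal error at most $C/D$ per level in $L_2$. Hence $r(1/\sqrt N)\le C$.

*Known templates.* Let $f\in\mathcal F$ and $|Af|^2\le\ln K\le31\lambda$. Fix $l\ge2$, and let $y$ be the second block of $Af$ at level $l$. Then $y_i^2\le t_l$ for all $i$. For a node $q$ of level $l-1$ put $E_q=\sum_{i\in S_q}y_i^2\le\lambda_l$. If a child $s$ of $q$ has $|a_s|\ge\eta$, then (6.9) gives $|\langle y,\phi_s\rangle|\ge\eta\lambda_l/2$, so that $E_q\ge\eta^2\lambda_l/4$.

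Let $\mathcal L=\{q:E_q\ge\eta^2\lambda_l/16\}$ and $L=|\mathcal L|$. By the Cauchy–Schwarz inequality and (6.9),
$$\Big(\frac{L\eta^2\lambda_l}{16}\Big)^2\le\sum_iy_i^4\sum_{q,q'\in\mathcal L}|S_q\cap S_{q'}|\le31\lambda\lambda_l\Big(L+\frac{2L^2}{\Gamma_l}\Big).$$
Since $\Gamma_l$ is large, this forces $L\le\Gamma_l$.

Estimate $E_q$ by the sum of the squared observations over $S_q$, minus $p_l$. The error exceeds $\eta^2\lambda_l/16$ with probability at most $4e^{-c\eta^4t_l\lambda_l}$. As $\theta_{l-1}$ is small, with probability $1-o(1)$ this happens for no $q$. Select the nodes whose estimates are at least $\eta^2\lambda_l/8$. Estimate $a_q$ from the first block if $q$ is selected, and by zero otherwise. On the event just described, the selected nodes lie in the nonrandom set $\mathcal L$, so they contribute $o(1)$ to the error.

On the same event, all children of an unselected node $q$ have $|a_s|<\eta$. If $\mu_q<1/D$, then $|a_q|<1/D$. Otherwise, let $\mu'_q$ be the total absolute mass of those children that have $\mu_s<1/D$. There are at most $D$ other children, so $|a_q|\le1/D+\mu'_q$. Along each path the mass falls below $1/D$ at most once, so the $\mu'_q$ sum to at most 1 over the whole tree. Estimating level $D$ by zero costs at most 1. The unselected nodes therefore contribute at most 3 in total.

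Thus $r(1,\sqrt{\ln K})\le C$, and Theorem 3 gives $R_{\rm lab}+R_{\rm tem}\le C$.

*Nothing known.* Draw the templates as independent uniform atoms, and draw the labels independently and uniformly. Fix an object and reveal all other labels. At least $K/2$ classes have at most $2N$ other members. Condition on the event, of probability at least $1/2$, that the object belongs to one of these classes. For each of them reveal its path, and complete its labelled sample to $2N$ observations.

We make three approximations. Each has total variation error $o(1)$ on average over the random construction, so we can fix a realization for which the errors are $o(1)$ and (6.9) holds.

First, replace the vectors $\psi$ in the templates by fresh independent signs $\pm\sqrt{t_l}$ on the same supports. Apply (6.7) to $2N+1$ observations of one class, with $\rho^2=3N\Gamma_l\lambda_l$. The total error is at most $K\sum_le^{-4N\Gamma_l\lambda_l}=o(1)$.

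Second, apply (6.6) with $V_k$ equal to the path and the labelled sample of class $k$. Here $P_{V_k}$ is the conditional law of that path together with one further observation. For a symmetric sign observed in two independent Gaussian channels, the joint density of the outputs relative to the product of the marginals is $1+m_1m_2$, where $m_1,m_2$ are the two posterior means. By Pinsker's inequality, $\mathbb Em_i^2$ is at most twice the mutual information, hence at most the signal-to-noise ratio. These ratios are $2Nt_l$ and $t_l$. The expectation on the right of (6.6) is thus at most
$$e^{20\lambda}\prod_l(1+2Nt_l^2)^{\Gamma_lp_l}\le e^{21\lambda}=o(K).$$
We may therefore treat the path and the observation of our object as independent of all the revealed information.

Third, let $Q_l$ be the law of the level-$l$ observation when the first block has no signal and the second has independent signs $\pm\sqrt{t_l}$ in all coordinates. Given $s_{l-1}$, the level-$l$ observation is a mixture over the children, and its expected $\chi^2$ distance from $Q_l$ is at most $e^{5\lambda_l}e^{-10\lambda_l}$. Indeed, in the second moment of the density, pairs of distinct children contribute 1, and equal children contribute at most $e^{\lambda_l}e^{4\lambda_l}$ by (6.7). Since $Q_l$ does not depend on $s_{l-1}$, we may discard the levels $D,D-1,\dots,l+1$ successively when estimating $s_l$.

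Given $s_{l-1}$, the remaining data carry at most $\lambda_l$ nats about $s_l$. By Fano's lemma, every estimator of $s_l$ errs with probability at least $0.8$ for large $\lambda$. An error below $1/2$ at level $l$ would identify $s_l$. Summing over the levels, we get $R\ge\frac12\cdot\frac12\cdot0.8\,D\ge D/6$. ∎

### 6.4 Proof of the comparison with separate estimation

**Proof of Corollary 1.** Part (i) follows from (1.3). The first relation in (ii) follows from (3.1), Theorem 3, (2.1) and (2.3).

It remains to show that $r(\sigma)\le C\omega(\delta)$ for small $\sigma$. Since $A\mathcal F$ is compact, some orthogonal projection $P$ of finite rank satisfies $|(I-P)Af|\le\delta$ on $\mathcal F$. Given $X=Af+\sigma\xi$, let $\hat f$ minimize $|P(X-Ag)|$ over $g\in\mathcal F$. Then $|A(\hat f-f)|\le2\delta+2\sigma|P\xi|$, and (2.2) gives $\limsup_{\sigma\to0}r(\sigma)\le4\omega(\delta)$. ∎

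### 6.5 Proofs of supplementary statements

**Proof of Lemma 1.** Let $\mathbf Y_t=A\mathbf f+t^{-1/2}\boldsymbol\xi$. The identity of [10] states that
$$\frac d{dt}I(\mathbf f;\mathbf Y_t)=\frac M2\big|A\big(\mathbf f-\mathbb E[\mathbf f\mid\mathbf Y_t]\big)\big|_{L_2}^2 .$$
It also holds conditionally on $W$. We have $I(\mathbf f;\mathbf Y_t)-I(\mathbf f;\mathbf Y_t\mid W)=I(W;\mathbf Y_t)\le\mathrm{Ent}(W)$. Orthogonality of conditional expectations therefore gives
$$\int_0^\infty\big|A\big(\mathbb E[\mathbf f\mid\mathbf Y_t,W]-\mathbb E[\mathbf f\mid\mathbf Y_t]\big)\big|_{L_2}^2\,dt\le\frac{2\,\mathrm{Ent}(W)}M .$$
Hence (6.1) holds with $\sigma'=t^{-1/2}$ for some $t\in[\sigma^{-2}/2,\sigma^{-2}]$.

To prove (6.2), generate $\mathbf X'$ by adding noise and use the estimator $\mathbb E[\mathbf f\mid\mathbf X']$. The error of $\mathbb E[\mathbf f\mid\mathbf X',W]$ is at most $2b_{2\sigma}(\mathbf f\mid W)$. The difference of the two posterior means lies in $(2a\mathcal F)^M$ and is bounded by means of (2.2) and (6.1). ∎

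The proof of Lemma 2 rests on the following insensitivity property of posterior sampling.

**Lemma 5.** *Let $\tau\ge1$. Let $w\in\mathcal F_\tau$ and $y\in\mathcal H$ be random and jointly independent of $\xi$. Suppose that*
$$\mathbb E\exp\big(8\tau^2|\langle y,g\rangle|\big)\le e^{\kappa\tau^2}\qquad\text{for all }|g|\le\tau.\tag{6.10}$$
*Then some estimator satisfies $\|T(Aw+y+\xi)-w\|_{L_2}\le C(\kappa)\,r(1,\tau)$.*

**Proof.** Let $\pi$ be the law of $w$, and let $x=Aw+\xi$. Put
$$L_v(x)=e^{\langle Av,x\rangle-|Av|^2/2},\qquad \ell_v(x)=\frac{L_v(x)}{\int L_{v'}(x)\,\pi(dv')},\qquad \pi_x(dv)=\ell_v(x)\,\pi(dv).$$
Let $T$ be a draw from $\pi_{x+y}$. This measure is proportional to $e^{\langle Av,y\rangle}\pi_x(dv)$.

Given $(w,y,\xi)$, draw $v$ and $v'$ independently from $\pi_x$, and set $Z=\langle Av,y\rangle$ and $Z'=\langle Av',y\rangle$. Applying Jensen's inequality to the normalizing constant, we obtain
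$$\mathbb E\|T-w\|^2\le\mathbb E\big[e^{Z-Z'}\|v-w\|^2\big].\tag{6.11}$$
Another application of Jensen's inequality gives
$$\mathbb E\int\ell_v^2(x)\,\pi(dv)\le\iint\mathbb E\Big(\frac{L_v(x)}{L_{v'}(x)}\Big)^2\pi(dv)\,\pi(dv')\le e^{13\tau^2}.$$
Here, after integration over $\xi$, the exponent is $2|A(v-v')|^2+2\langle A(v-v'),Aw\rangle-|Av|^2+|Av'|^2\le13\tau^2$.

Let $q=2\tau^2$. By the Cauchy–Schwarz inequality and (6.10),
$$\mathbb Ee^{q(Z-Z')}\le\mathbb Ee^{2q|Z|}=\mathbb E\int e^{2q|\langle Av,y\rangle|}\ell_v(x)\,\pi(dv)\le e^{(\kappa+13)\tau^2/2}.$$
Thus the $L_q$ norm of $e^{Z-Z'}$ is at most $e^{(\kappa+13)/4}$.

The pairs $(v,x)$ and $(w,x)$ have the same law, so $\|v-w\|_{L_2}\le2r(1,\tau)$. Also, $\|v-w\|\le2\omega(\tau)\le C\tau\,r(1,\tau)$ by (2.1) and (2.3). Hölder's inequality in (6.11) now gives
$$\mathbb E\|T-w\|^2\le e^{(\kappa+13)/4}\,\big(2r(1,\tau)\big)^{2-2/q}\,\big(C\tau\,r(1,\tau)\big)^{2/q}.$$
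Since $\tau^{2/q}=\tau^{1/\tau^2}$ is bounded, the lemma follows. ∎

**Proof of Lemma 2.** Let $J$ be the least integer such that
$$2^J\ge\max\big(4,\ |Aw|/\tau,\ \tau^2/\sqrt n\big).$$
Then $\mathbb E4^J\le C$, and so $\mathrm{Ent}(J)\le\mathbb EJ\cdot\ln2\le C$. By (6.2) and (2.3),
$$b_1(w+u)\le2b_2(w+u\mid J)+Cr(1,\tau).$$
It therefore suffices to estimate $w$ with error at most $Cr(1,\tau)$, given $J$ and $A(w+u)+2\xi$.

Let $p_j=\mathbb P(J=j)$. On $\{J=j\}$ we have $2^{-j}w\in\mathcal F_\tau$. If $p_j<8^{-j}\tau^{-2}$, estimate $w$ by zero. The contribution of this event to the squared error is at most $p_j4^j\omega^2(\tau)\le2^{-j}\omega^2(1)$.

Otherwise, divide the observation by $2^j$ and add noise to bring its level to 1. We verify (6.10) for $y=2^{-j}Au$, conditionally on $J=j$. Put $\beta=\min(\tau^{-2},2^{-j})$. The event $\{J=j\}$ is contained in $\{2^{-j}n^{-1/2}\le\beta\}$, which depends only on $n$. Hence, for $|g|\le\tau$,
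$$\mathbb E\big[e^{8|\langle y,g\rangle|/\beta}\mid J=j\big]\le2p_j^{-1}e^{512\tau^2}.$$
Apply Jensen's inequality with the power $\tau^2\beta\le1$. This gives
$$\ln\mathbb E\big[e^{8\tau^2|\langle y,g\rangle|}\mid J=j\big]\le\tau^2\beta\big(\ln2+j\ln8+2\ln\tau+512\tau^2\big)\le520\,\tau^2 .$$
Lemma 5 applies, and after multiplication by $2^j$ the contribution of $\{J=j\}$ is at most $Cp_j4^jr^2(1,\tau)$. Summation over $j$ proves the first assertion. For the second, take $u=0$ and a constant $n\ge\tau^4$. ∎

**Proof of Lemma 3.** Put $w_0=w/16$ and $w_{j+1}=\mathbb E[w_j\mid Aw_j+\xi_j]$, with independent noises $\xi_j$. By Jensen's inequality, every $w_j$ lies in $\mathcal F$ and satisfies $|Aw_j|_{L_2}\le\tau$ and $\mathbb Ee^{\langle Aw_j,g\rangle}\le e^{|g|^2/8}$. Lemma 2 gives
$$\|w_j-w_{j+1}\|_{L_2}\le2b_1(w_j)\le Cr(1,\tau).$$

Let $\Delta$ be the Kullback–Leibler divergence of the posterior law of $w_j$ from its prior law. The entropy inequality gives $\langle Aw_{j+1},g\rangle\le\Delta+|g|^2/8$ for all $g$. Taking $g=4Aw_{j+1}$, we find $2|Aw_{j+1}|^2\le\Delta$. Since $\mathbb E\Delta=I(w_j;Aw_j+\xi_j)\le|Aw_j|_{L_2}^2/2$, it follows that
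$$|Aw_{j+1}|_{L_2}\le\tfrac12|Aw_j|_{L_2}.$$
For $j=\lceil\log_2\tau\rceil$ we thus have $|Aw_j|_{L_2}\le1$. Then $\|w_j\|_{L_2}\le2\omega(1)\le Cr(1,\tau)$ by (2.2) and (2.3). Adding the $j$ increments completes the proof. ∎

The elementary facts about entropy used above, including Fano's lemma and Pinsker's inequality, can be found in [1].
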